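# The rank cost of a misaligned chart: a proof by one projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field which is constant on the level sets of a function has rank at most one when it is sampled along those level sets. Tran and Truong bound its numerical rank when the sampling chart misses the level sets. They assume that the profile of the field is bounded and analytic in a complex neighborhood whose radius exceeds the amplitude of the mismatch. They give two bounds: a binomial coefficient in the rank of the mismatch, and a sum of approximate ranks of Chebyshev matrices. We derive both from a single inequality for an orthogonal projection, with the same hypotheses and constants. Each bound comes from one choice of subspace. The classical estimate of Chebyshev coefficients is still used, and we include its proof. The conversion to monomials, the lemma on Hadamard powers, the binomial summation, and the second approximant are no longer needed.

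## 1. Introduction

Let $U=G\circ\phi$ be a field with profile $G$ and level function $\phi$. Sampling it along approximate level sets of $\phi$ gives a matrix
$$
\widetilde U_{ij}=G(\bar\Psi_j+\eta_{ij}).
$$
Here $\bar\Psi_j$ is the nominal level of column $j$, and the *defect* $\eta$ records how far each sample is from that level. The main theorem of H. Tran and D. P. Truong [6, Thm. 4.2] bounds the numerical rank of $\widetilde U$ through the amplitude and the rank of $\eta$. It requires $G$ to be bounded and analytic within a distance $R$ of the range of levels, and the amplitude to be less than $R$.

A small example suggests how to prove it. Let $G$ be a cubic and let $\eta_{ij}=\delta_i$. Every column of $\widetilde U$ then lists the values of some cubic at the points $\delta_i$. The cubic changes with the column, but the four-dimensional space of cubics does not, so the rank is at most four. In general, we look for one subspace which nearly contains all the columns, and we project onto it.

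This note makes two contributions, both under the hypotheses above.

1. *One inequality gives both bounds* (Section 3). The numerical rank is at most the dimension of any subspace which approximates the first few Chebyshev polynomials of the defect to prescribed tolerances. The two bounds of [6, Thm. 4.2] are two choices of that subspace (Theorem 3.1).
2. *Other subspaces give further bounds* (Section 4). The two bounds can be mixed. Moreover, if the columns of the defect sample polynomials of bounded degree in one variable, the rank bound is linear in the truncation degree (Corollary 4.1).

The tools are classical. The Chebyshev expansion in the defect and the equal division of the tolerance are taken from [6]. The decay of the coefficients is due to Bernstein, and we reproduce the standard argument [7, Thm. 8.1]. The binomial count for one polynomial applied entrywise to a low-rank matrix appears in Alon [1] and in Barvinok [3, Lemma 4.4]. We use Alon's way of counting, by a spanning set of monomials, which allows the polynomial to change with the column. The same monomials appear in [6, Prop. 4.4] for polynomial profiles. What we add is the reduction of the whole theorem to one statement about subspaces.

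*Related work.* Chebyshev truncation of analytic kernels goes back at least to Little and Reade [5], and Webb [9] develops a rational counterpart. Udell and Townsend [8] and Budzinskiy [4] combine Taylor expansions with random embeddings to obtain entrywise approximations. Altschuler and Parrilo [2] show that the rank of a polynomial kernel drops on an algebraic variety, and parts (b) and (c) of Corollary 4.1 are elementary instances of that effect. The only earlier proof of the full theorem which we know is the one in [6, Lemma 4.1 and Appendix A.2].

*Scope and outline.* The theorem concerns the sampled matrix alone, so no geometry is needed below. Section 2 fixes the notation and proves the coefficient estimate. Section 3 states and proves the theorem, and Section 4 draws consequences. Section 5 compares the two proofs.

## 2. The setting

Nothing in this section is new.

*Notation.* The Chebyshev polynomial $T_k$ has degree $k$ and satisfies $T_k(\cos\theta)=\cos k\theta$. It acts on matrices entrywise. The Chebyshev coefficients $c_k$ of a function $f$ on $[-1,1]$ are the coefficients of the cosine series $\sum_{k\ge0}c_k\cos k\theta$ of $f(\cos\theta)$.

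**Definition 2.1.** For $\varepsilon>0$, the *$\varepsilon$-rank* $r_\varepsilon(A)$ is the least rank of a matrix $B$ with $\|A-B\|_F\le\varepsilon\|A\|_F$.

We use two properties of the Frobenius norm, both of which hold column by column. First, $\|QA\|_F\le\|A\|_F$ for an orthogonal projection $Q$. Second, $\|A\operatorname{diag}(c)\|_F\le\|c\|_\infty\|A\|_F$.

**Lemma 2.2 (Bernstein's estimate).** *Let $\rho>1$, and let $f$ be analytic with $|f|\le C$ on the disk $|z|<(\rho+\rho^{-1})/2$. Then $f=\sum_{k\ge0}c_kT_k$ on $[-1,1]$, and $|c_k|\le2C\rho^{-k}$.*

*Proof.* On the annulus $\rho^{-1}<|w|<\rho$, we have $|w+w^{-1}|\le|w|+|w|^{-1}<\rho+\rho^{-1}$. Thus, $F(w)=f\bigl((w+w^{-1})/2\bigr)$ is analytic there, with $|F|\le C$. Its Laurent coefficients satisfy $\gamma_{-k}=\gamma_k$, because $F(1/w)=F(w)$. Cauchy's estimate on circles of radius tending to $\rho$ gives $|\gamma_k|\le C\rho^{-k}$. At $w=e^{i\theta}$, the Laurent series is the uniformly convergent cosine series $f(\cos\theta)=\gamma_0+2\sum_{k\ge1}\gamma_k\cos k\theta$. ∎

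## 3. One projection gives both bounds

### 3.1. The statement

Let $\bar\Psi_1,\dots,\bar\Psi_M\in\mathbb R$, and let $\eta\in\mathbb R^{N\times M}$ satisfy
$$
\operatorname{rank}\eta\le q,\qquad \max_{ij}|\eta_{ij}|\le\eta_\infty<R .
$$
Let $G$ be analytic, with $|G|\le M_G$, at all complex points of distance less than $R$ from $[\min_j\bar\Psi_j,\max_j\bar\Psi_j]$. Put $\widetilde U_{ij}=G(\bar\Psi_j+\eta_{ij})$. We assume $\widetilde U\ne0$, since otherwise $r_\varepsilon(\widetilde U)=0$.

For $\varepsilon>0$, the parameters of [6] are
$$
\rho=\frac R{\eta_\infty}+\sqrt{\frac{R^2}{\eta_\infty^2}-1},\qquad
\varepsilon'=\frac{\varepsilon\|\widetilde U\|_F}{\sqrt{NM}},\qquad
m=\max\left\{0,\left\lceil\frac{\log\bigl(4M_G/((\rho-1)\varepsilon')\bigr)}{\log\rho}\right\rceil\right\}.
\tag{3.1}
$$
Let $c_k(j)$ be the Chebyshev coefficients of $f_j(x)=G(\bar\Psi_j+\eta_\infty x)$, and write $c_k=(c_k(j))_j$. Finally, put
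$$
H_k=T_k(\eta/\eta_\infty),\qquad
\upsilon_k=\frac{\varepsilon\|\widetilde U\|_F}{2(m+1)\|c_k\|_\infty},\qquad
q_k=\min\{\operatorname{rank}B:\|H_k-B\|_F\le\upsilon_k\}.
$$
If $c_k=0$, then $\upsilon_k=\infty$. If $\eta_\infty=0$, we set $m=0$ and read $\eta/\eta_\infty$ as the zero matrix.

**Theorem 3.1 (Rank cost of misalignment).** *Under these hypotheses, the following hold.*

*(i) Let $W\subset\mathbb R^N$ be a subspace. Suppose that for each $0\le k\le m$ there is a matrix $B_k$ with columns in $W$ and $\|H_k-B_k\|_F\le\upsilon_k$. Then $r_\varepsilon(\widetilde U)\le\dim W$.*

*(ii) $r_\varepsilon(\widetilde U)\le\binom{q+m}{m}$.*

*(iii) $r_\varepsilon(\widetilde U)\le\sum_{k=0}^mq_k$.*

Parts (ii) and (iii) together are [6, Thm. 4.2].

### 3.2. The proof

The Chebyshev coefficients multiply $H_k$ on the right, so a projection applied on the left acts on $H_k$ alone.

*Proof of Theorem 3.1.* *Step 1: the expansion.* For $\eta_\infty>0$, we have $(\rho+\rho^{-1})/2=R/\eta_\infty$, so Lemma 2.2 applies to each $f_j$ with $C=M_G$. By the choice of $m$ in (3.1),
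$$
\widetilde U=\sum_{k\ge0}H_k\operatorname{diag}(c_k),\qquad
\sum_{k>m}\|c_k\|_\infty\le\frac{2M_G\rho^{-m}}{\rho-1}\le\frac{\varepsilon'}2 .
\tag{3.2}
$$
For $\eta_\infty=0$, each $f_j$ is constant, so the expansion holds and the tail is zero.

*Step 2: the projection.* Let $P$ be the orthogonal projection onto $W$, and let $Q=I-P$. For $k\le m$, we have $\|QH_k\|_F=\|Q(H_k-B_k)\|_F\le\upsilon_k$. For every $k$, we have $\|QH_k\|_F\le\sqrt{NM}$, since the entries of $H_k$ lie in $[-1,1]$. Hence, by (3.2),
$$
\|\widetilde U-P\widetilde U\|_F
\le\sum_{k\ge0}\|c_k\|_\infty\|QH_k\|_F
\le(m+1)\frac{\varepsilon\|\widetilde U\|_F}{2(m+1)}+\sqrt{NM}\,\frac{\varepsilon'}2
=\varepsilon\|\widetilde U\|_F .
\tag{3.3}
$$
Since $\operatorname{rank}P\widetilde U\le\dim W$, this proves (i).

*Step 3: the two subspaces.* For (ii), write $(\eta/\eta_\infty)_{ij}=a_i\cdot b_j$ with $a_i,b_j\in\mathbb R^q$, and let
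$$
W_m=\bigl\{(p(a_1),\dots,p(a_N)):\ p\in\mathbb R[x_1,\dots,x_q],\ \deg p\le m\bigr\}.
$$
Its dimension is at most $\binom{q+m}{m}$, the number of monomials of degree at most $m$. For $k\le m$, column $j$ of $H_k$ lies in $W_m$, with $p(x)=T_k(x\cdot b_j)$. Thus, (i) applies with $W=W_m$ and $B_k=H_k$.

For (iii), choose $B_k$ attaining the minimum which defines $q_k$, and apply (i) to the span of all the columns of $B_0,\dots,B_m$. This span has dimension at most $\sum_kq_k$. ∎

## 4. Other subspaces give further bounds

This section is not needed for the proof above. A sum of ranks counts a direction again at every degree in which it occurs, while Theorem 3.1(i) counts it once. The following bounds use this freedom and need no further estimate.

**Corollary 4.1 (Mixed and structured bounds).** *Assume the hypotheses of Theorem 3.1, and let $t_1,\dots,t_N\in\mathbb R$ and $n\ge1$.*

*(a) For each integer $0\le l\le m$, we have $r_\varepsilon(\widetilde U)\le\binom{q+l}{l}+\sum_{l<k\le m}q_k$.*

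*(b) If each column of $\eta$ lists the values at the $t_i$ of a polynomial of degree less than $n$, then $r_\varepsilon(\widetilde U)\le m(n-1)+1$.*

*(c) If each column of $\eta$ lists the values at the $t_i$ of a trigonometric polynomial of degree at most $n$, then $r_\varepsilon(\widetilde U)\le2mn+1$.*

*Proof.* For (a), take $B_k=H_k$ for $k\le l$, and take $B_k$ attaining $q_k$ for $l<k\le m$. Let $W$ be spanned by $W_l$ and the columns of $B_{l+1},\dots,B_m$.

For (b), every column of $H_0,\dots,H_m$ samples a polynomial of degree at most $m(n-1)$ at the $t_i$. Take $B_k=H_k$, and let $W$ be the space of all such samples. For (c), use trigonometric polynomials of degree at most $mn$ in the same way. ∎

In cases (b) and (c), the closed-form bounds obtained from [6, Thm. 4.5] are $(m+1)(1+(n-1)m/2)$ and $(m+1)(1+nm)$. For $n\ge2$, both are quadratic in $m$.

**Remark 4.2 (Product-closed defects).** The general bound of [6, Thm. 4.5] also follows from Theorem 3.1(i). Let $q\ge1$, and suppose that the rows, or the columns, of $\eta$ lie in a subspace $\mathcal V$. Let $g(p)$ be the dimension of the span of the $p$-fold entrywise products from $\mathcal V$, with $g(0)=1$.

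The rows, or the columns, of the entrywise power $\eta^{\circ p}$ are such products. Its columns also sample homogeneous polynomials of degree $p$ at the $a_i$. Taking $B_k=H_k$, and taking for $W$ the span of the columns of $\eta^{\circ0},\dots,\eta^{\circ m}$, gives
$$
r_\varepsilon(\widetilde U)\le\sum_{p=0}^m\min\left\{g(p),\binom{q+p-1}{p}\right\}.
$$

## 5. Discussion

**What the projection removes.** Both proofs begin with Bernstein's estimate, which [6] cites and Lemma 2.2 proves. From there, the proof in [6] takes five steps:

1. It forms a truncated matrix and bounds its error.
2. It rewrites the Chebyshev polynomials in monomials and regroups the truncation by Hadamard powers, with new column weights.
3. It bounds the rank of each power by a separate lemma, which rests on the multinomial theorem.
4. It adds these ranks by the hockey-stick identity.
5. It builds a second approximant for the refined bound, with its own error estimate and rank count.

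Here, steps 1 and 5 become the single inequality (3.3), for the single approximant $P\widetilde U$. Steps 2–4 are replaced by the observation that $T_k(x\cdot b_j)$ has degree at most $k$ in $x$. Beyond elementary linear algebra, the proof uses only Laurent's theorem and Cauchy's estimate.

**Limitations.** The analytic step is the classical one, and we do not claim to have simplified it. The statement itself involves the Chebyshev coefficients, and Cauchy's estimate for a plain Taylor truncation gives only the rate $R/\eta_\infty$, which is smaller than $\rho$. The linear bounds of Corollary 4.1 need structure in the columns of the defect. For structure in its rows, Remark 4.2 recovers the bound of [6] and does not improve it. The results of [6] on mesh quality and on invertibility are not treated here.
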